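# Repaying the Drift: Minimax Regret for Delayed Bandits with a Changing Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback delay of $d$ rounds adds at most order $d$ to the regret of a stochastic bandit, and about $\sqrt{dT}$ to that of an adversarial bandit. We determine what happens in between. Suppose that the identity of the best arm changes fewer than $S$ times and that the losses are otherwise arbitrary. For $K\ge4$ arms, and up to logarithmic factors, the minimax regret against the best fixed arm is
$$\sqrt{KT}+\min\{d\sqrt S,\sqrt{dT}\}$$
for an oblivious adversary, and
$$\sqrt{KT}+\min\{d\sqrt S+(dSKT)^{1/3},\sqrt{dT}\}$$
for an adaptive one. With two arms, the first rate is exact up to constants for both adversaries. The main idea is that the drift of Follow-the-Regularized-Leader (FTRL) under delay can be repaid by a small bet on the currently best arm. One algorithm attains both rates without knowing $S$ or the type of adversary. For constant delays, it is also optimal up to constants in the stochastic and the fully adversarial settings.

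## 1 Introduction

The price of delay in multi-armed bandits is well understood at two extremes. With i.i.d. losses it does not grow with the horizon (Lancewicki et al., 2021). With adversarial losses it is of order $\sqrt{dT\log K}$ (Cesa-Bianchi et al., 2019; Zimmert & Seldin, 2020).

Anonymous (2027) handles both cases by measuring the *drift*: the estimated loss of the distribution played, minus that of a clairvoyant FTRL iterate that has seen the pending feedback. When drift accumulates, that algorithm regularizes more. But the drift is signed, so a learner could also try to drive it back down. We ask when the drift can be repaid, and what delay costs once it is. It suffices that the best arm rarely changes. No gaps are needed, and the loss vectors may be unpredictable.

Formally, fix $K\ge2$, $d\ge1$ and $T\ge\max\{K,d\}$. In round $t$ the learner pulls $I_t\in[K]$ and incurs $\ell_t(I_t)$, where $\ell_t\in[0,1]^K$. This loss is revealed at the end of round $t+d$. Our upper bounds also cover shorter delays, since early feedback can be held back.

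Let $\mathcal F_t$ contain everything determined before $\ell_t$ and $I_t$ are drawn, including unrevealed losses. Given $\mathcal F_t$, these two variables are independent. Define
$$\mu_t=\mathbb E[\ell_t\mid\mathcal F_t],\qquad \Delta_t(i)=\mu_t(i)-\min_k\mu_t(k),\qquad \mathcal R_T=\max_{j\in[K]}\mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(j)\big).$$
A general environment is called *adaptive*. It is *oblivious* if the $\mu_t$ are deterministic. It is *stochastic* if, in addition, $\Delta_t=\Delta$ is constant with a unique zero $i^\star$. In that case we write $\bar\Delta=\frac1K\sum_i\Delta(i)$.

An environment **has $S$ segments** if there are $\mathcal F_t$-measurable arms $i_t^\star$ with $\Delta_t(i^\star_t)=0$ such that, almost surely, $i_t^\star\ne i^\star_{t+1}$ for fewer than $S$ values of $t$. Our main contribution is the minimax regret over this class (Table 1).

**Table 1:** Orders of regret for constant delay $d$, with $\iota=\log K\log T$.

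| Paper | Stochastic | $S$ segments |
|---|---|---|
| Schlisselberg et al. (2025) | $\sum_{i\ne i^\star}\frac{\log T}{\Delta(i)}+d\bar\Delta$ | $\sqrt{KT\log T}+\sqrt{dT\log K}$ |
| Anonymous (2027) | $\sum_{i\ne i^\star}\frac{\log T}{\Delta(i)}+d\sqrt K$ | $\sqrt{KT}+\sqrt{dT\log K}+d\sqrt K$ |
| This work, oblivious | $\sum_{i\ne i^\star}\frac{\log T}{\Delta(i)}+d\bar\Delta$ | $\sqrt{KT}+d\sqrt S\,\iota$ |
| This work, adaptive | same | $\sqrt{KT}+d\sqrt{S\iota}+(dSKT\iota)^{1/3}$ |

To our knowledge, earlier work offers two routes to this class. One is the worst-case bound $\sqrt{KT}+\sqrt{dT\log K}$. The other is to bound $\mathcal R_T$ by the dynamic regret, which cannot give less than order $\min\{T,\sqrt{SKT}+dS\}$. For $K=4$ and $d=S=T^{1/3}$, both routes give $T^{2/3}$. We show that the true exponent is $1/2$ for oblivious adversaries and $5/9$ for adaptive ones.

To see the idea, let $M$ be the sum of the vectors $\Delta_t$ over $d$ rounds. Apart from sampling noise, an FTRL iterate $p$ with KL weight $\lambda$ drifts by at most $\frac d{2\lambda}\langle p,M\rangle$. In the stochastic setting, Anonymous (2027) absorbs a term of this form into the regret. This is impossible when the best arm changes, because $\langle p,M\rangle$ is then a dynamic regret. However, $\langle p,M\rangle$ is also the gain from replacing $p$ by the currently best arm. Moving mass $\epsilon\ge d/\lambda$ to a distribution $w$ that tracks this arm leaves a net drift of
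$$\frac d{2\lambda}\langle p,M\rangle+\epsilon\langle w-p,M\rangle\le\epsilon\langle w,M\rangle.\tag{1}$$
Only an $\epsilon$ fraction of the tracker's dynamic regret remains. The tracker also receives only an $\epsilon$ fraction of the samples, which produces the cube root. Against an oblivious adversary, we avoid that term by placing a large bet with probability $\epsilon$.

Section 2 gives the algorithm and the results. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 lists what remains open.

**Further Related Work.** Earlier best-of-both-worlds guarantees under delay are due to Masoudian et al. (2022; 2024). With full information, Flaspohler et al. (2021) reduce the cost of delay when the loss vectors themselves are predictable. Abbasi-Yadkori et al. (2022) and Suk & Kpotufe (2022) bound undelayed dynamic regret by the number of best-arm changes.

Without delay, Marinov & Zimmert (2021) prove a trade-off between static and switching regret against adaptive adversaries. Our adaptive lower bound uses their device of redrawing the best arm after a quota of pulls. Qian & Wei (2026) avoid that trade-off for oblivious deterministic losses by letting negative static regret pay for exploration. Here negative regret pays for delay, and the two adversaries are separated by static regret alone.

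**Notation.** We write $p_0$ for the uniform distribution, $e_j$ for a basis vector and $\mathbf 1$ for the all-ones vector. Minima and maxima over $p$ range over the simplex. All hidden constants are universal.

## 2 Algorithm

Cut time into batches of $d$ rounds. One copy of the algorithm plays the odd batches and another plays the even batches, an interleaving in the manner of Weinberger & Ordentlich (2002). Each copy has all of its feedback before its next batch starts.

A copy proceeds in *runs*. Each run starts afresh and numbers its batches $b=1,2,\dots$. It combines the fixed-share tracker (Herbster & Warmuth, 1998; Auer et al., 2002) with FTRL, using the hybrid regularizer of Zimmert & Seldin (2020):
$$R_b(p)=\lambda\,\mathrm{KL}(p,p_0)-2\gamma_b\Big(\sum_i\sqrt{p(i)}-1\Big),\qquad\gamma_b=8\sqrt{d\,(b+\log(dK))}.$$
The Bregman divergence of $R_b$ is
$$D_b(p,p')=\lambda\,\mathrm{KL}(p,p')+\gamma_b\sum_i\frac{(\sqrt{p(i)}-\sqrt{p'(i)})^2}{\sqrt{p'(i)}}.$$

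> **Procedure Run$(\lambda,\epsilon,B)$**
>
> Set $\eta=\min\{\frac1{4d},\frac B{64KT}\}$, $p_1=w_1=p_0$ and $Z_0=0$. For $b=1,2,\dots$:
>
> 1. Draw each arm of the batch from $q_b=(1-\epsilon)p_b+\epsilon w_b$.
> 2. Let $\widehat L_b$ be the sum over the batch of $\widehat\ell_t=\ell_t(I_t)e_{I_t}/q_b(I_t)$.
> 3. Set $p_{b+1}=\arg\min_p\{\langle p,\sum_{a\le b}\widehat L_a\rangle+R_{b+1}(p)\}$.
> 4. Set $\widetilde w_{b+1}(i)\propto w_b(i)e^{-\eta\widehat L_b(i)}$ and $w_{b+1}=(1-\frac1T)\widetilde w_{b+1}+\frac1Tp_0$.
> 5. Set $Z_b=Z_{b-1}+\langle q_b-p_{b+1},\widehat L_b\rangle-D_b(p_{b+1},p_b)$.
> 6. If $Z_b>B$, stop. We then say that the run *fails*.

> **Algorithm 1: Drift-Repaying FTRL** (input: $K,T,d$)
>
> Let $\Lambda_k=2^k(\sqrt{KT}+16d\log K)$, $\lambda_k=\Lambda_k/\log K$ and $\epsilon_k=d/\lambda_k$.
>
> For epochs $k=0,1,\dots$, until no batches remain:
>
> 1. *Plain run:* execute Run$(0,0,\Lambda_k)$.
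> 2. *Bold run:* with probability $\epsilon_k$, execute Run$(\lambda_k,\frac12,\Lambda_k/\epsilon_k)$.
> 3. *Mixed run:* execute Run$(\lambda_k,\epsilon_k,\Lambda_k)$.

The iterate $p_{b+1}$ is clairvoyant for batch $b$, so $Z_b$ is a batched version of the drift of Anonymous (2027). It is measured from $q_b$ rather than $p_b$, and therefore decreases when the bet wins. Restarting when an observed quantity exceeds a budget follows van Erven et al. (2011). Note that $\epsilon_k\le1/16$, and that a run that does not fail lasts to the end of the game.

**Theorem 1 (Main Result).** *Let $\iota=\log K\log T$. Algorithm 1 satisfies all of the following.*

*In a stochastic environment,*
$$\mathcal R_T=O\Big(\sum_{i\ne i^\star}\frac{\log T}{\Delta(i)}+d\bar\Delta\Big).\tag{2}$$
*In every environment,*
$$\mathcal R_T=O\big(\sqrt{KT}+\sqrt{dT\log K}\big).\tag{3}$$
*In an adaptive environment with $S$ segments,*
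$$\mathcal R_T=O\big(\sqrt{KT}+d\sqrt{S\iota}+(dSKT\iota)^{1/3}\big).\tag{4}$$
*In an oblivious environment with $S$ segments,*
$$\mathcal R_T=O\big(\sqrt{KT}+d\sqrt S\,\iota\big).\tag{5}$$

Equations (2) and (3) are the known optimal rates at the two extremes. The next theorem, with $r=1$, shows that (4) and (5), each capped by (3), are optimal up to logarithms.

**Theorem 2 (Lower Bounds).** *Let $r$ be an integer with $1\le r\le\min\{S,T/d,\log_2K\}$. For every learner, even one that knows $S$, some oblivious environment with $S$ segments forces*
$$\mathcal R_T=\Omega\big(\sqrt{KT}+\min\{d\sqrt{rS},\sqrt{rdT}\}\big).\tag{6}$$
*If also $2^r\le K/2$, some adaptive environment with $S$ segments forces*
$$\mathcal R_T=\Omega\big(\sqrt{KT}+\min\{d\sqrt{rS}+(rdSKT)^{1/3},\sqrt{rdT}\}\big).\tag{7}$$

When $K\ge4$ and $\min\{S,T/d\}\ge\log_2K$, we may take $r$ of order $\log K$. The adaptive upper and lower bounds then differ only in having $S\log T$ in place of $S$. Some restriction on $K$ in (7) is necessary.

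**Theorem 3 (Two Arms).** *For $K=2$, the minimax regret over environments with $S$ segments is $\Theta(\sqrt T+\min\{d\sqrt S,\sqrt{dT}\})$, for both oblivious and adaptive environments.*

## 3 Analysis

We first bound the regret and the failure probability of one run. For each type of environment, we then find the epoch after which failure is unlikely. The lemmas are proved in Appendix A.

We pad the game so that each copy has $N=\lceil T/(2d)\rceil$ full batches, and note that $Nd\le T$. The added rounds have the same means in the stochastic setting and zero losses otherwise, so padding does not reduce the regret. It suffices to analyze one copy against one arm $j$.

### 3.1 Shared Regret Bound and Stability

Fix a run. Expectations in its analysis are conditional on $\mathcal F_t$ at its first round, and $\mathbb E_b$ conditions on $\mathcal F_t$ at the first round of batch $b$. Let $n$ be the number of batches in the run. The event $\{b\le n\}$ is determined before batch $b$ begins. Define $M_b=\sum_{t\in b}\Delta_t\in[0,d]^K$ and
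$$\rho=\sum_{b\le n}\langle q_b-e_j,M_b\rangle,\qquad A_p=\sum_{b\le n}\langle p_b,M_b\rangle,\qquad A_w=\sum_{b\le n}\langle w_b,M_b\rangle.$$
Thus $\mathbb E\rho$ is the regret of the run, while $A_p$ and $A_w$ are the dynamic regrets of FTRL and of the tracker.

Let $\zeta_t$ be $\widehat\ell_t-\ell_t(I_t)\mathbf 1$ minus its mean given $\mathcal F_t$, and let $\xi_b=\sum_{t\in b}\zeta_t$. The uncentered coordinate is $\ell_t(I_t)(\mathbb 1\{I_t=i\}/q_b(i)-1)\ge-1$, and its mean is $\mu_t(i)-\langle q_b,\mu_t\rangle\le1$. Hence
$$\widehat L_b-M_b-\xi_b\in\mathbb R\mathbf 1,\qquad\zeta_t(i)\ge-2,\qquad\mathbb E[\zeta_t(i)^2\mid\mathcal F_t]\le\frac{1-q_b(i)}{q_b(i)}.\tag{8}$$

**Lemma 4 (Regret Decomposition).** *Every run satisfies*
$$\mathbb E\rho\le\mathbb EZ_n+\lambda\log K+2\gamma_1\sqrt K+2\,\mathbb E\sum_{b\le n}(\gamma_{b+1}-\gamma_b)\sum_{i\ne j}\sqrt{p_{b+1}(i)}.$$
*In particular, $\mathbb E\rho\le\mathbb EZ_n+\lambda\log K+28\Lambda_0$. Moreover, $Z_n\le B+d$.*

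**Corollary 5.** *Condition on the history up to a moment between runs in epoch $k_0$, and let $\Lambda\ge\Lambda_{k_0}$. Suppose that, in every later epoch $k$ with $\Lambda_k\ge\Lambda$, the mixed run has conditional failure probability at most $1/4$. Then the remaining expected regret is at most $O(\Lambda)$. The same holds with plain runs in place of mixed runs.*

*Proof.* By Lemma 4, a run in epoch $k$ costs at most $B+30\Lambda_k$. The bold run has probability $\epsilon_k$, so any final part of epoch $k$ costs at most $O(\Lambda_k)$. Let $k_1$ be the first index above $k_0$ with $\Lambda_{k_1}\ge\Lambda$. Then $\Lambda_{k_1}\le2\Lambda$, and epoch $k_1+m$ starts with probability at most $4^{-m}$. Summing over epochs proves the claim. ∎

The next lemma assigns the sampling noise to the Tsallis term and leaves the means to the KL term. It needs no multiplicative closeness between successive iterates.

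**Lemma 6 (Stability).** *If $q_b\ge p_b/2$ for all $b$, there are variables $\Psi_b\ge0$ such that*
$$Z_b-Z_{b-1}\le\langle q_b-p_b,\widehat L_b\rangle+\big[\langle p_b-p_{b+1},M_b\rangle-\lambda\,\mathrm{KL}(p_{b+1},p_b)\big]+\Psi_b\tag{9}$$
*and*
$$\mathbb E_b\Psi_b\le\frac12\sqrt{\frac db}\sum_i\sqrt{p_b(i)}\,(1-q_b(i))+2e^{-b}.$$
*In particular, $\mathbb E\sum_{b\le n}\Psi_b\le2\sqrt{KT}$.*

We can now make equation (1) precise.

**Lemma 7 (Repayment).** *If $\lambda>0$ and $d/\lambda\le\epsilon\le1/2$, then*
$$\mathbb EZ_n\le\epsilon\,\mathbb EA_w-\frac\epsilon2\,\mathbb EA_p+2\sqrt{KT},\qquad\mathbb P(\text{fail})\le\frac{\epsilon\,\mathbb EA_w+3\sqrt{KT}}B.$$

**Lemma 8 (Tracking).** *Let $\epsilon>0$, and let $u_b$ be an arm determined at the start of batch $b$. Suppose that, almost surely, $(u_b)_{b\le n}$ changes fewer than $s$ times and $\sum_{b\le n}M_b(u_b)\le H$. Then*
$$\frac{\epsilon\,\mathbb EA_w}B\le\frac1{16}+\frac\epsilon B\Big(2H+512\,s\Big(d+\frac{KT}B\Big)\log T\Big).$$

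With $S$ segments, we may take $u_b=i_t^\star$ for the first round $t$ of batch $b$. Then $M_b(u_b)=0$ unless the batch contains a change, so Lemma 8 applies with $(s,H)=(S,dS)$.

### 3.2 Stochastic Setting (Proof of equation (2))

Take $j=i^\star$. In a plain run we have $q_b=p_b$ and $M_b=d\Delta$, so the bracket in (9) telescopes:
$$Z_n\le d\langle p_1-p_{n+1},\Delta\rangle+\sum_{b\le n}\Psi_b\le U:=d\bar\Delta+\sum_{b\le n}\Psi_b.$$
Since $\mathbb EU\le2\Lambda_0$, Markov's inequality shows that plain runs with $\Lambda_k\ge8\Lambda_0$ fail with probability at most $1/4$.

Now consider the very first run. It fails with probability at most $\mathbb EU/\Lambda_0$, and by Corollary 5 the regret after a failure is $O(\Lambda_0)$. The total regret is therefore at most $\mathbb E\rho+O(\mathbb EU)$.

We finish with the self-bounding argument of Zimmert & Seldin (2021). Let
$$\Gamma=\sum_{i\ne i^\star}\frac{1+\log T}{\Delta(i)},\qquad V=\mathbb E\sum_{b\le n}\sum_{i\ne i^\star}\sqrt{\frac{d\,p_b(i)}b}.$$
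Cauchy–Schwarz gives $V\le\sqrt{\Gamma\,\mathbb E\rho}$. We also have $1-p_b(i^\star)\le\sum_{i\ne i^\star}\sqrt{p_b(i)}$ and $\gamma_{b+1}-\gamma_b\le8\sqrt{d/(b+1)}$. Bounding the term $b=n$ in Lemma 4 by $2\gamma_1\sqrt K$, Lemmas 4 and 6 yield
$$\mathbb EU\le d\bar\Delta+V+2,\qquad\mathbb E\rho\le\mathbb EU+4\gamma_1\sqrt K+16V.$$
Hence both $\mathbb E\rho$ and $\mathbb EU$ are $O(\Gamma+d\bar\Delta+\gamma_1\sqrt K)$. Finally, Cauchy–Schwarz gives $\Gamma\cdot d\bar\Delta\ge dK(1+\log T)/4$, so $\gamma_1\sqrt K=O(\Gamma+d\bar\Delta)$. ∎

### 3.3 Adaptive Setting (Proof of equations (3) and (4))

Consider the mixed run of epoch $k$. Since $A_w\le T$, Lemma 7 bounds its failure probability by
$$\frac{dT\log K}{\Lambda_k^2}+\frac{3\sqrt{KT}}{\Lambda_k}.$$
Corollary 5 gives regret $O(\Lambda_0+\sqrt{dT\log K})$. This is (3) when $d\log K\le T$. Otherwise, (3) follows from $\mathcal R_T\le T$.

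Using Lemma 8 in place of $A_w\le T$ gives
$$\mathbb P(\text{fail})\le\frac1{16}+\frac{3\sqrt{KT}}{\Lambda_k}+\frac{2Hd\log K}{\Lambda_k^2}+512\,s\iota\Big(\frac{d^2}{\Lambda_k^2}+\frac{dKT}{\Lambda_k^3}\Big).\tag{10}$$
Take $(s,H)=(S,dS)$. The right side is at most $1/4$ once $\Lambda_k$ exceeds a large constant times $\sqrt{KT}+d\sqrt{S\iota}+(dSKT\iota)^{1/3}$. Since $\log K\le\sqrt\iota$, the value $\Lambda_0$ is at most of this order. Corollary 5 proves (4). ∎

### 3.4 Oblivious Setting (Proof of equation (5))

Let $C$ be a large universal constant. Consider the first epoch whose budget $\Lambda_*$ is at least $C(\sqrt{KT}+d\sqrt S\,\iota)$. Then $\Lambda_*$ has the order stated in (5). By Lemma 4, the expected regret before this epoch's coin toss is at most $O(\Lambda_*)$.

Suppose the coin toss is reached, and condition on the history before it. Let $G$ be the sum of $\Delta_t(j)$ over all remaining rounds of the copy. Because the environment is oblivious, $G$ is already determined and does not depend on the coin. We show that the bold run earns an amount linear in $G$, while all later runs cost an amount that grows only as $\sqrt G$.

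*The bold run.* Its budget is
$$B=\frac{\Lambda_*^2}{d\log K}\ge C^2\big(dS\iota+2\sqrt{SKT}\big)\log T.$$
Lemma 8 with $\epsilon=1/2$ and $(s,H)=(S,dS)$ gives
$$\frac{\frac12\mathbb EA_w+3\sqrt{KT}}B\le\frac1{16}+O(C^{-2})\le\frac14.$$
So $\mathbb EA_w\le B/2$. By Lemma 7, with probability at least $3/4$ the run covers all remaining batches. The definition of $\rho$ then gives the first inequality below, and Lemmas 4 and 7 give the second:
$$\mathbb E\rho\le\tfrac12\mathbb EA_w+\tfrac12\mathbb EA_p-\tfrac34G,\qquad\mathbb E\rho\le\tfrac12\mathbb EA_w-\tfrac14\mathbb EA_p+O(\Lambda_*).$$
Adding twice the second to the first eliminates $A_p$ and yields $\mathbb E\rho\le(B-G)/4+O(\Lambda_*)$. The run takes place with probability $d\log K/\Lambda_*$, so it contributes at most
$$O(\Lambda_*)-\frac{Gd\log K}{4\Lambda_*}.\tag{11}$$

*The later runs.* Whatever the coin shows, apply (10) with $u_b=j$ and $(s,H)=(1,G)$. If $\Lambda_k\ge\Lambda_*+4\sqrt{Gd\log K}$, the mixed run fails with probability at most $\frac1{16}+\frac18+O(1/C)\le\frac14$. By Corollary 5, for a universal constant $C'$, the later runs contribute at most
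$$C'\big(\Lambda_*+\sqrt{Gd\log K}\big)\le(C'+C'^2)\Lambda_*+\frac{Gd\log K}{4\Lambda_*}.$$
Adding (11) cancels the dependence on $G$ and proves (5). ∎

### 3.5 Two Arms (Proof of Theorem 3)

In view of (3) and (6), it suffices to achieve $O(\sqrt T+d\sqrt S)$ in adaptive environments with $S$ known. With two arms, the bet can be scaled so that it needs no exploration of its own.

Each copy uses a single run with $B=\infty$, $\lambda=\sqrt T+4d\sqrt S$ and $\epsilon=2d/\lambda\le1/2$. Set $\pi_b=p_b(1)p_b(2)$ and $v_1=0$, and replace the tracker by
$$q_b=p_b+\epsilon\pi_bv_b(e_1-e_2),\qquad\widehat y_b=\pi_b\big(\widehat L_b(2)-\widehat L_b(1)\big),\qquad v_{b+1}=\mathrm{clip}_{[-1,1]}(v_b+\widehat y_b/d).$$
We still have $q_b\ge p_b/2$, so the proofs of Lemmas 4 and 6 apply unchanged.

Let $y_b=\pi_b(M_b(2)-M_b(1))$, so that $|y_b|\le d/4$. Each round contributes at most $2$ in absolute value to $\widehat y_b$. Thus $\widehat y_b-y_b$ has conditional mean zero and conditional second moment at most $4d$. It follows that $\mathbb E\widehat y_b^2\le\frac d2\mathbb E|y_b|+8d$.

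Let $u_b=1$ if $i_t^\star=1$ in the first round of batch $b$, and $u_b=-1$ otherwise. Then $\sum_bu_by_b\ge\sum_b|y_b|-dS$. Clipping cannot increase the distance to $u_b$, so
$$(u_b-v_b)\widehat y_b\le\frac d2\big[(u_b-v_b)^2-(u_b-v_{b+1})^2\big]+\frac{\widehat y_b^2}{2d}.$$
Summing over the at most $S$ stretches on which $u_b$ is constant gives
$$\mathbb E\sum_bv_b\widehat y_b\ge\tfrac34\mathbb E\sum_b|y_b|-3dS-4T/d.$$

The first term on the right of (9) equals $-\epsilon v_b\widehat y_b$. By the Gibbs variational formula and $e^x\le1+x+x^2$ for $x\le1$, the bracket in (9) is at most
$$\lambda\log\sum_ip_b(i)e^{(\langle p_b,M_b\rangle-M_b(i))/\lambda}\le\frac{\pi_b(M_b(2)-M_b(1))^2}\lambda\le\frac\epsilon2|y_b|.$$
Therefore $\mathbb EZ_N\le(6d^2S+8T)/\lambda+2\sqrt{2T}=O(\lambda)$. Lemma 4 completes the proof. ∎

## 4 Lower Bounds

Both constructions use losses that are constant on blocks of length $d$, as in Weinberger & Ordentlich (2002). To obtain the factor $r$, we split the horizon into parts, as in Ben-David et al. (2009).

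Label $2^r$ *spiky* arms by $\{0,1\}^r$. Divide the first $T'=rmd$ rounds into $r$ parts, each consisting of $m$ blocks of $d$ rounds. For every block, independently draw a symbol from $\{0,1,\perp\}$ with probabilities $2\delta,2\delta,1-4\delta$. During a block in part $a$, spiky arm $i$ has loss $x_t(i)=1$ if its $a$-th bit equals the symbol, and loss $1/2$ otherwise. Each spiky arm thus has average loss $1/2+\delta$. Define
$$W_i(t)=\sum_{s\le t}\big(\tfrac12+\delta-x_s(i)\big),\qquad J\in\arg\max_iW_i(T'),\qquad\sigma=rd\sqrt{\delta m}.$$

**Lemma 9.** *If $4\delta m\ge1$, then $\mathbb EW_J(T')\ge\sigma/4$ and $\mathbb E\max_{i,t}W_i(t)^2\le4\sigma^2$.*

No feedback from a block arrives before the block ends. The learner's actions up to the end of a block are therefore independent of its symbol. We bound the expected regret against $J$ in a randomly drawn environment. Averaging then gives one fixed environment, in which $J$ is a fixed arm.

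### 4.1 Oblivious Setting (Proof of equation (6))

For $T\ge K$, every learner has regret $\Omega(\sqrt{KT})$ on some i.i.d. Bernoulli instance (Auer et al., 2002, Theorem 5.1 and its proof). Such an instance has one segment.

For the other term, take $\delta=1/4$ and $m=\lfloor\min\{S,T/d\}/r\rfloor\ge1$. Give the other arms loss $1$, and set all losses to zero after round $T'$. There are at most $rm\le S$ segments. The learner's expected loss is at least $1/2+\delta$ in each of the first $T'$ rounds. By Lemma 9, the regret is at least $\sigma/4=\Omega(d\sqrt{r\min\{S,T/d\}})$. ∎

### 4.2 Adaptive Setting (Proof of equation (7))

Let $Q=\min\{(rdSKT)^{1/3},\sqrt{rdT}\}$. Given (6), it suffices to force regret $\Omega(Q)$. Equation (6) already gives $\Omega(\sqrt{KT}+rd)$, so assume $Q\ge2^{16}(\sqrt{KT}+rd)$. Since $Q^3\le rdSKT$, this implies $S\ge2^{48}$. Set
$$m=\Big\lfloor\frac T{rd}\Big\rfloor,\qquad\delta=\frac{2^{-14}Q^2}{rdT}\le2^{-14},\qquad\nu=\Big\lceil\frac Q{\delta S}\Big\rceil.$$
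Substitution gives
$$2^{-8}Q\le\sigma\le2^{-7}Q,\qquad4\delta m\ge1,\qquad\delta^2\nu\le2^{-13}K,\qquad\frac QS\le\delta\nu\le2^{-15}Q.\tag{12}$$

Call the other $K-2^r\ge K/2$ arms *decoys*. Draw decoys $h_1,\dots,h_S$ independently and uniformly. In stage $s$, decoy $h_s$ has Bernoulli losses with mean $1/2$, and the other decoys have Bernoulli losses with mean $1/2+8\delta$. A stage is completed after $\nu$ decoy pulls.

Let $\tau$ be the earlier of $T'$ and the round in which stage $S$ is completed. All losses are zero after $\tau$. For every fixed choice of symbols and of $h_1,\dots,h_S$, arm $h_s$ is a best arm throughout stage $s$. The environment therefore has $S$ segments, however many spikes it contains.

**Lemma 10.** *Given that stage $s$ starts, the expected number of pulls of $h_s$ during it is at most $3\nu/4$.*

Let $Y$ be the number of completed stages, and let $P=\mathbb P(Y=S)$. Measure losses relative to $1/2+\delta$. Pulls of spiky arms contribute zero in expectation, because $(I_t,\mathbb 1\{t\le\tau\})$ is independent of the current symbol. A decoy pull contributes $7\delta$, less $8\delta$ if it is a pull of $h_s$. There are at least $\nu Y$ decoy pulls, and at most $Y+1$ stages start. By Lemma 10 and (12),
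$$\mathbb E\sum_{t\le\tau}\big(\ell_t(I_t)-\tfrac12-\delta\big)\ge7\delta\nu\,\mathbb EY-6\delta\nu(\mathbb EY+1)\ge QP-6\delta\nu.$$
Next, $\tau<T'$ implies $Y=S$. Lemma 9 and Cauchy–Schwarz give $\mathbb EW_J(\tau)\ge\sigma/4-4\sigma\sqrt P$.

The regret against $J$ is the sum of these two expectations. It is at least
$$\frac\sigma4-4\sigma\sqrt P+QP-6\delta\nu\ \ge\ \frac\sigma4-\frac{4\sigma^2}Q-6\delta\nu\ \ge\ (2^{-10}-2^{-12}-2^{-12})Q=2^{-11}Q.\qquad∎$$

## 5 Conclusion and Future Work

When the best arm rarely changes, the drift caused by delay can be repaid. Up to logarithms, delay then costs at most $d\sqrt S$ against an oblivious adversary, regardless of the horizon. With four or more arms, an adaptive adversary forces the further term $(dSKT)^{1/3}$, until the worst-case rate is reached.

Our results leave logarithmic gaps for $K\ge3$, and they do not determine the adaptive rate for $K=3$. Algorithm 1 needs $T$ and $d$, and for variable delays its bounds use the maximum delay rather than the total delay. Finally, the proof of (5) relies on a rare run with a large gain. A high-probability version would need a different way of placing the bets.

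## A Deferred Proofs and Technical Results

### A.1 Shared regret bound and stability

**Proof of Lemma 4.** Let $F_b(p)=\langle p,\sum_{a<b}\widehat L_a\rangle+R_b(p)$. Its minimizer $p_b$ has positive coordinates, so $F_b(p)=F_b(p_b)+D_b(p,p_b)$ on the simplex. Thus
$$F_{b+1}(p_{b+1})-F_b(p_b)=\langle p_{b+1},\widehat L_b\rangle+D_b(p_{b+1},p_b)-2(\gamma_{b+1}-\gamma_b)\Big(\sum_i\sqrt{p_{b+1}(i)}-1\Big).$$
Sum over $b\le n$, and use $\sqrt{p_{b+1}(j)}\le1$ together with
$$F_1(p_1)\ge-2\gamma_1\sqrt K,\qquad F_{n+1}(p_{n+1})\le F_{n+1}(e_j)=\sum_{b\le n}\widehat L_b(j)+\lambda\log K.$$
This gives the first claim pathwise, with $\sum_{b\le n}\langle q_b-e_j,\widehat L_b\rangle$ in place of $\rho$. These two quantities have the same expectation, by (8) and $\mathbb E_b\xi_b=0$.

The terms involving $\gamma$ total at most $2\gamma_{N+1}\sqrt K$. We have $Kd(N+1)\le2\Lambda_0^2$. Also, $\log(dK)\le2\log K+d/K$ and $K\le\sqrt{KT}$ imply $Kd\log(dK)\le\Lambda_0^2$. Hence $2\gamma_{N+1}\sqrt K\le16\sqrt3\Lambda_0\le28\Lambda_0$.

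Finally, $Z_{n-1}\le B$ and $Z_n-Z_{n-1}\le\langle q_n,\widehat L_n\rangle\le d$. ∎

**Proof of Lemma 6.** Define
$$\Psi_b=\max_p\sum_i\Big[(p_b(i)-p(i))\xi_b(i)-\gamma_b\frac{(\sqrt{p(i)}-\sqrt{p_b(i)})^2}{\sqrt{p_b(i)}}\Big].$$
Taking $p=p_b$ shows that $\Psi_b\ge0$. Taking $p=p_{b+1}$ and using (8) proves (9).

Fix $i$, and write $x=p_b(i)$, $\xi=\xi_b(i)$, $z=\sqrt x-\sqrt{p(i)}$ and $a=\gamma_b/(2\sqrt x)$. The $i$-th summand equals $2\sqrt x\,\xi z-(\xi+2a)z^2$. If $\xi\ge-a$, maximizing over $z$ bounds it by $x\xi^2/a$. By (8) and $q_b(i)\ge x/2$,
$$\mathbb E_b\frac{x\xi^2}a\le\frac{4d}{\gamma_b}\sqrt x\,(1-q_b(i))\le\frac12\sqrt{\frac db}\sqrt x\,(1-q_b(i)).$$

If $\xi<-a$, the summand is at most $|\xi|\le2d$. This case is possible only when $a<2d$, and then $\theta=ax/(4d)\le1/2$. Since $-\theta\zeta_t(i)\le1$, the inequality $e^y\le1+y+y^2$ for $y\le1$ gives
$$\mathbb E[e^{-\theta\zeta_t(i)}\mid\mathcal F_t]\le e^{2\theta^2/x}.$$
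Given the start of the batch, the probability that $\xi<-a$ is therefore at most
$$\exp\Big(-\theta a+\frac{2d\theta^2}x\Big)=\exp\Big(-\frac{\gamma_b^2}{32d}\Big)\le\frac{e^{-b}}{dK}.$$
Summing over $i$ proves the bound on $\mathbb E_b\Psi_b$. Summing that bound over $b\le N$ gives at most $\sqrt{KdN}+2\le2\sqrt{KT}$. ∎

**Proof of Lemma 7.** By the Gibbs variational formula and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the bracket in (9) is at most
$$\langle p_b,M_b\rangle+\lambda\log\sum_ip_b(i)e^{-M_b(i)/\lambda}\le\frac1{2\lambda}\sum_ip_b(i)M_b(i)^2\le\frac\epsilon2\langle p_b,M_b\rangle.$$
Since $q_b-p_b=\epsilon(w_b-p_b)$, summing (9) gives
$$Z_n\le\epsilon A_w-\frac\epsilon2A_p+\sum_{b\le n}\Psi_b+X,\qquad X=\sum_{b\le n}\sum_{t\in b}\langle q_b-p_b,\widehat\ell_t-\mu_t\rangle.$$
We have $|\langle q_b-p_b,\widehat\ell_t\rangle|\le|1-p_b(I_t)/q_b(I_t)|\le1$. So $X$ is a sum of martingale differences with $\mathbb EX=0$ and $\mathbb EX^2\le T$. Taking expectations proves the first claim.

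On failure, the nonnegative variable $\epsilon A_w+\sum_{b\le n}\Psi_b+|X|$ exceeds $B$. Markov's inequality proves the second claim. ∎

**Proof of Lemma 8.** By (8), the update of $w_b$ is unchanged if $\widehat L_b$ is replaced by $g_b=M_b+\xi_b$. Since $\eta g_b(i)\ge-1/2$,
$$\log\frac{\widetilde w_{b+1}(u_b)}{w_b(u_b)}=-\eta g_b(u_b)-\log\sum_iw_b(i)e^{-\eta g_b(i)}\ge\eta\langle w_b-e_{u_b},g_b\rangle-\eta^2\sum_iw_b(i)g_b(i)^2.$$
We have $\widetilde w_{b+1}\le\frac T{T-1}w_{b+1}$ and $w_b(i)\ge1/(KT)\ge T^{-2}$. Telescoping on each stretch where $u_b$ is constant, the left sides sum to at most
$$2s\log T+T\log\tfrac T{T-1}\le4s\log T.$$

Next, $g_b(i)^2\le2dM_b(i)+2\xi_b(i)^2$. Because $q_b\ge\epsilon w_b$, equation (8) gives $\mathbb E_b\sum_iw_b(i)\xi_b(i)^2\le dK/\epsilon$. Also $\mathbb E_b\langle w_b-e_{u_b},\xi_b\rangle=0$. Consequently,
$$(1-2\eta d)\,\mathbb EA_w\le H+\frac{4s\log T}\eta+\frac{2\eta KT}\epsilon.$$
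The claim follows from $2\eta d\le1/2$, $4\eta KT\le B/16$ and $1/\eta\le64(d+KT/B)$. ∎

### A.2 Lower bounds

**Proof of Lemma 9.** Within one part, the increments of $W_i$ follow one of two centered walks, selected by the corresponding bit of $i$. The endpoints of these walks differ by $dX/2$, where $X$ is the number of zeros minus the number of ones among the part's symbols.

Let $v=\mathbb EX^2=4\delta m\ge1$. Then $\mathbb EX^4\le v+3v^2\le4v^2$, and Hölder's inequality gives $\mathbb E|X|\ge v^{3/2}/\sqrt{\mathbb EX^4}\ge\sqrt{\delta m}$. Arm $J$ takes the larger endpoint in every part, so $\mathbb EW_J(T')=r\cdot\frac d4\mathbb E|X|\ge\sigma/4$.

Each walk is linear within blocks and has variance at most $d^2\delta/2$ per block. By Doob's $L^2$ inequality, the largest absolute value reached by the two walks of a part has second moment at most $4d^2\delta m$. The triangle inequality in $L^2$, applied over the $r$ parts, proves the second claim. ∎

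**Proof of Lemma 10.** Condition on all symbols and on the history before stage $s$. Then $h_s$ is still uniform over the $K'=K-2^r\ge\max\{2,K/2\}$ decoys.

Let $P_h$ be the law of the stage's pulls and incurred losses when $h_s=h$. Let $P_0$ be this law when every decoy has mean $1/2+8\delta$. If $N_h$ counts the pulls of $h$ in the stage, then $\sum_hN_h\le\nu$ under all of these laws. The chain rule gives
$$\mathrm{KL}(P_0,P_h)=\mathbb E_{P_0}[N_h]\,\mathrm{kl}\big(\tfrac12+8\delta,\tfrac12\big)\le256\,\delta^2\,\mathbb E_{P_0}[N_h].$$
By Pinsker's inequality, Jensen's inequality and (12),
$$\frac1{K'}\sum_h\mathbb E_{P_h}[N_h]\le\frac\nu{K'}+\nu\sqrt{\frac{128\,\delta^2\nu}{K'}}\le\frac\nu2+\frac\nu{\sqrt{32}}\le\frac{3\nu}4.\qquad∎$$
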